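# Identifying Independence in Bayesian Networks with Arbitrary Functional Dependencies

Claude

*Autonomous unpublished manuscript*

Geiger, Verma, and Pearl showed that *D*-separation finds every independence implied by a Bayesian network in which some variables are functions of their parents. This article removes the restriction on functional dependencies: any variable may be declared a function of any set of variables, its descendants included. Each variable may also have any number of alternative parent sets. We define a criterion, called *exchange separation*, and prove it sound and complete for both discrete distributions and relations. It can be tested in time $2^c$ times a polynomial, where $c$ is the number of chance nodes. Exponential time is unavoidable, since the problem is EXPTIME-complete. For two ordinary networks that share an ordering it is PSPACE-complete; without a shared ordering it is known to be undecidable.

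## 1. INTRODUCTION

An expert who builds a probabilistic model usually knows two kinds of qualitative facts before any numbers are available. The first says which earlier variables suffice to predict a given one, and is recorded in the links of a Bayesian network. The second says that some variables fix the value of another. Together these facts imply further independencies, which simplify inference and allow the model to be tested.

Geiger, Verma, and Pearl [11] identified all of these independencies when each variable has one parent set and each functional dependency leads from that set to its child. Much ordinary knowledge does not have this form. A message can be recovered from its encoding, and a total can be computed from either of two breakdowns. Two experts may agree on the order of events and yet name different parents for the same variable.

Two problems therefore arise: (1) which independencies follow from a network together with arbitrary functional dependencies, and (2) which follow from several networks with a common ordering? Spirtes, Glymour, and Scheines [19, Section 3.8] gave sufficient conditions for the first. To our knowledge, no complete criterion or decision procedure was known for either. We solve both with one criterion and determine its cost.

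| Premises | Identifying independence |
|---|---|
| One network with deterministic nodes | linear time [11] |
| The same, with locally invertible mechanisms | linear time (Theorem 14) |
| Two or more networks in one ordering | PSPACE-complete (Theorem 13) |
| One or more networks in one ordering, with arbitrary functional dependencies | EXPTIME-complete (Theorem 12) |
| Two networks in different orderings | undecidable [14] |

Section 2 defines the premises we allow, and Section 3 reviews what is known about *D*-separation. Section 4 introduces the new criterion and proves the main result, its soundness and completeness. Section 5 gives the algorithm and matching lower bounds.

## 2. DEPENDENCY MODELS

Let $U$ be a totally ordered set of $n$ variables, and let $U(\alpha)$ be the set of predecessors of $\alpha$. Juxtaposition denotes union. All distributions are discrete, with finite or countable domains that are not fixed in advance. A *relation* is a finite nonempty set of tuples over $U$.

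**Definition.** Let $X,Y,Z\subseteq U$ be disjoint. A distribution $P$ satisfies the *independence* $I(X,Z,Y)$ if
$$P(x,y,z)P(z)=P(x,z)P(y,z)\quad\text{for all }x,y,z. \tag{1}$$
A relation satisfies it if, for any two of its tuples that agree on $Z$, it has a tuple that agrees with the first on $XZ$ and with the second on $YZ$.

**Definition.** A set of tuples satisfies the *functional dependency* $S\Rightarrow\alpha$ if any two of its tuples that agree on $S$ also agree on $\alpha$. A distribution satisfies it if its support does. The dependency is *forward* if $S\subseteq U(\alpha)$.

By (1), a finite support inherits every independence of its distribution. Distributions and relations both obey the *graphoid axioms* of [11], namely symmetry in $X$ and $Y$ together with
$$I(X,Z,YW)\quad\text{iff}\quad I(X,Z,Y)\ \text{ and }\ I(X,ZY,W). \tag{2}$$

**Definition.** A *general basis* $L$ consists of

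1. for each $\alpha$, a nonempty family $\Pi(\alpha)$ of *parent sets* $T\subseteq U(\alpha)$, each asserting $I(\alpha,T,U(\alpha)-T)$; and
2. an arbitrary set of functional dependencies.

A node $\alpha$ is *deterministic* if $L$ contains a forward dependency $S\Rightarrow\alpha$. Otherwise it is a *chance* node. We write $C$ for the set of chance nodes, $c=|C|$, and $|L|$ for the length of $L$. A statement *follows from* $L$ if it holds in every distribution that satisfies $L$.

A *recursive basis* is the special case with one parent set $\pi(\alpha)$ per variable and no functional dependencies. It generates the directed acyclic graph (dag) with links from $\pi(\alpha)$ to $\alpha$.

## 3. SOUNDNESS AND COMPLETENESS OF *D*-SEPARATION

An *enhanced basis* [11] is a recursive basis in which some nodes are marked as deterministic. For these, the stronger statement $I(\alpha,\pi(\alpha),U-\pi(\alpha)-\alpha)$ is asserted. This statement is implied by $\pi(\alpha)\Rightarrow\alpha$.

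**Definition** [11]. Obtain $Z^*$ from $Z$ by repeatedly adding any deterministic node whose parents are already present. A trail is *active* if each of its head-to-head nodes is in $Z$ or has a descendant there, and none of its other nodes is in $Z^*$. The set $Z$ *D-separates* $X$ from $Y$ if no active trail joins them. Without deterministic nodes the criterion is called *d-separation*.

**Theorem 1** [11]. An independence $I(X,Z,Y)$ follows from an enhanced basis iff $Z$ *D*-separates $X$ from $Y$, and iff it is derivable from the basis by the graphoid axioms.

Later work strengthened the conclusion for a single recursive basis. Meek [16] and Boeken, Forré, and Mooij [2] showed that typical distributions have no further independencies. Kenig [13] showed that approximate premises give approximate conclusions. Mooij [17] extended the soundness of *D*-separation to systems of equations. Enlarging the class of premises, however, soon meets an obstacle.

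**Theorem 2** [14, Theorems 2 and 10]. For variables with finite domains, it is undecidable (a) whether two dags, not required to share an ordering, imply a given independence, and (b) whether two mutual independence statements and a set of functional dependencies imply a given functional dependency.

A general basis can express one mutual independence statement, by making its variables the roots. Our decidability results therefore fail if we drop the common ordering or admit one further mutual independence statement.

The next lemma shows that general bases cover the premises of Theorem 1 exactly as they are stated there.

**Lemma 3.** Any union of enhanced bases in the same ordering is equivalent, under the graphoid axioms, to a general basis of polynomial size without functional dependencies.

*Proof.* Let $T\subseteq U(\alpha)$. Apply (2) once for each successor of $\alpha$, starting with the last. This shows that $I(\alpha,T,U-T-\alpha)$ is equivalent to $I(\alpha,T,U(\alpha)-T)$ together with $I(\alpha,U(\beta)-\alpha,\beta)$ for every $\beta$ after $\alpha$. By symmetry, the latter statement says that $U(\beta)-\alpha$ is a parent set of $\beta$. ■

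To see what *D*-separation misses, take the chain $\alpha\to\beta\to\gamma$ with an additional link $\alpha\to\delta$, and assert $\gamma\Rightarrow\alpha$. Everything $\gamma$ reveals about $\alpha$ passes through $\beta$, so $\beta$ must determine $\alpha$, and $I(\alpha,\beta,\delta)$ follows. Yet $\alpha$ and $\delta$ are adjacent, and closing $\{\beta\}$ under the stated dependency adds nothing.

## 4. NETWORKS WITH ARBITRARY FUNCTIONAL DEPENDENCIES

Think of each chance node as drawing a private random number, and consider two runs of the network that agree on $Z$. Each set $J\subseteq C$ describes a hybrid run, which takes its random numbers from the second run on $J$ and from the first elsewhere. Thus $\emptyset$ is the first run and $C$ is the second. The following definition records when two hybrids are forced to agree on a variable.

**Definition.** Fix $L$ and $Z$. Let $(\approx_\alpha)_{\alpha\in U}$ be the least family of equivalence relations on the subsets of $C$ that obeys the rules below. Here $J\approx_S K$ means that $J\approx_\beta K$ for all $\beta\in S$, and $\triangle$ is symmetric difference.

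- **(E1)** $\emptyset\approx_\zeta C$ for every $\zeta\in Z$.
- **(E2)** If $T\in\Pi(\alpha)$, $J\approx_T K$, and $\alpha\notin J\triangle K$, then $J\approx_\alpha K$.
- **(E3)** If $S\Rightarrow\alpha$ is in $L$ and $J\approx_S K$, then $J\approx_\alpha K$.

The least family exists because the rules are preserved under intersection.

**Definition.** $Z$ *exchange-separates* $X$ from $Y$ if some $J\subseteq C$, called a *witness*, satisfies
$$\emptyset\approx_{XZ}J\quad\text{and}\quad J\approx_{YZ}C. \tag{3}$$

In the example ending Section 3, let $Z=\{\beta\}$. Rule (E2) gives $C\approx_\alpha C-\gamma$ and then $C\approx_\beta C-\gamma$. With (E1) we get $\emptyset\approx_\beta C-\gamma$, and so $\emptyset\approx_\gamma C-\gamma$ by (E2). Rule (E3) now yields $\emptyset\approx_\alpha C-\gamma\approx_\alpha C$. Hence $C$ is a witness for $I(\alpha,\beta,\delta)$.

Soundness uses the standard simulation of a distribution by independent random numbers. We need one simulation to respect all parent sets at once, for every choice of the numbers.

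**Lemma 4.** Let $P$ satisfy $L$, and let $\Omega=[0,1)^C$ carry the uniform measure. There is a measurable map $g$ from $\Omega$ onto the support of $P$, with distribution $P$, that has the following property. If $T\in\Pi(\alpha)$ and $g_T(u)=g_T(v)$, and if also $u_\alpha=v_\alpha$ in case $\alpha\in C$, then $g_\alpha(u)=g_\alpha(v)$.

*Proof.* Enumerate each domain once and for all, and define the coordinates of $g$ in order. Suppose that $t=g_{U(\alpha)}(u)$ is defined and $P(t)>0$. If $\alpha$ is deterministic, then $P(\cdot\mid t)$ is concentrated on one value, which we take as $g_\alpha(u)$. Otherwise, cut $[0,1)$ into consecutive half-open intervals of lengths $P(a\mid t)$, and let $g_\alpha(u)$ be the value $a$ whose interval contains $u_\alpha$.

In both cases the extended tuple has positive probability. By the chain rule $g$ has distribution $P$, so its image is exactly the support. Finally, for each $T\in\Pi(\alpha)$ we have $P(\cdot\mid t)=P(\cdot\mid t_T)$. The construction therefore depends on $t$ only through $t_T$. ■

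**Theorem 5 (soundness).** Let $L$ be a general basis. If $Z$ exchange-separates $X$ from $Y$, then $I(X,Z,Y)$ follows from $L$. If $\emptyset\approx_\alpha C$, then $Z\Rightarrow\alpha$ follows from $L$.

*Proof.* Let $P$ satisfy $L$, and take $g$ from Lemma 4. For $u,v\in\Omega$, let $h_J(u,v)$ be the point that equals $v$ on $J$ and $u$ elsewhere.

Suppose that $g_Z(u)=g_Z(v)$. For each $\alpha$, call $J$ and $K$ equivalent if
$$g_\alpha(h_J(u,v))=g_\alpha(h_K(u,v)). \tag{4}$$
These equivalence relations obey (E1) by assumption and (E2) by Lemma 4. They obey (E3) because all values of $g$ lie in the support of $P$. By minimality, $J\approx_\alpha K$ implies (4). Taking $J=\emptyset$ and $K=C$ proves the second assertion.

Now let $J$ be a witness, and put $u'=h_J(u,v)$ and $v'=h_J(v,u)$. Apply (3) and (4) to the pair $(u,v)$ and to the pair $(v,u)$. Whenever $g_Z(u)=g_Z(v)$, we obtain
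$$g_{XZ}(u')=g_{XZ}(u),\qquad g_{YZ}(u')=g_{YZ}(v),\qquad g_Z(v')=g_Z(v).$$
Hence the map $(u,v)\mapsto(u',v')$ sends the event
$$\{g_{XZ}(u)=(x,z),\ g_{YZ}(v)=(y,z)\}$$
into the event
$$\{g_{XYZ}(u')=(x,y,z),\ g_Z(v')=z\}.$$
The witness does not depend on $u$ or $v$. The map is therefore a fixed permutation of the coordinates of $\Omega\times\Omega$, and it preserves measure. Consequently
$$P(x,z)P(y,z)\le P(x,y,z)P(z).$$
Summed over $x$ and $y$, both sides equal $P(z)^2$. Every term must therefore be an equality, which is (1). ■

In Theorem 1 the graphoid axioms derive every consequence. This is false for general bases, so the axiomatic method of [11] could not have proved Theorem 5.

Say that a matroid with rank function $r$ satisfies $I(X,Z,Y)$ if $r(XZ)+r(YZ)=r(XYZ)+r(Z)$, and satisfies $S\Rightarrow\alpha$ if $r(S\alpha)=r(S)$. Rank functions are monotone and submodular. They therefore obey Shannon's inequalities for entropy, and with them the graphoid axioms.

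**Theorem 6 (failure of closure).** Some recursive basis with forward functional dependencies has a consequence that fails in a matroid satisfying the premises. That consequence cannot be derived from the graphoid axioms or from Shannon's inequalities.

*Proof.* Take roots $\alpha_1,\dots,\alpha_6$, and consider the tree on $\{1,\dots,6\}$ with edges $12,25,23,34,36$. For each edge $ij$, add a deterministic node $\zeta_{ij}$ with parents $\alpha_i,\alpha_j$. Let $Z$ consist of these five nodes. Add a last node $\omega$ with parent set $S_1$, and assert $S_k\Rightarrow\omega$ for
$$S_1=\{\zeta_{12},\zeta_{34},\alpha_5,\alpha_6\},\quad S_2=\{\zeta_{23},\alpha_1,\alpha_4,\alpha_5,\alpha_6\},\quad S_3=\{\zeta_{25},\zeta_{36},\alpha_1,\alpha_4\}.$$
Then $C$ is the set of roots, and we name its subsets by their indices. By (E1) and (E2), $J\approx_{\zeta_{ij}}K$ whenever each of $J,K$ contains both or neither of $i,j$. Hence
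$$\emptyset\ \approx_{S_1}\ 1234\ \approx_{S_2}\ 14\ \approx_{S_3}\ 123456.$$
Thus $\emptyset\approx_\omega C$, and $I(\omega,Z,C)$ follows, with witness $C$.

For the matroid we use Crapo's extension theorem [5]. Let $\mathcal H$ be a family of hyperplanes in a matroid of rank $k$. Suppose that whenever two members meet in a flat of rank $k-2$, every hyperplane containing that flat is a member. Then one can add an element that is spanned by a set $S$ exactly when all hyperplanes containing $S$ belong to $\mathcal H$.

Join a new vertex $0$ to all six vertices of the tree. Identify $\alpha_i$ with the edge $0i$ and $\zeta_{ij}$ with the edge $ij$. The cycle matroid of this graph has rank 6 and satisfies the premises that do not involve $\omega$. It has one hyperplane $H_W$ for each nonempty connected vertex set $W$ of the tree, obtained by deleting the edges with exactly one end in $W$. Let $\mathcal H$ consist of the $H_W$ with $W$ in the list
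$$12,\ 25,\ 23,\ 34,\ 36,\ 1234,\ 1236,\ 2345,\ 2356.$$

Distinct hyperplanes $H_W,H_{W'}$ meet in rank 4 exactly when their common edges leave two components besides that of $0$. This means that $W,W'$ are disjoint, or are nested with connected difference. The only possible third hyperplane through the intersection is then given by their union or their difference, respectively.

The disjoint pairs in the list combine $12$ or $25$ with $34$ or $36$, and their unions are listed. In a nested pair, removing $23$ leaves a disconnected set, and removing any other edge leaves a listed edge. Crapo's theorem therefore applies, and we let $\omega$ be the new element.

The hyperplanes containing $S_1$ are those of $12,34,1234$. The only one containing $S_2$ is that of $23$. Those containing $S_3$ are given by $25,36,2356$. So each $S_k$ spans $\omega$, and all the premises hold. But $Z=H_{123456}$ does not span $\omega$. Hence $r(\omega Z)+r(CZ)=12$, whereas $r(\omega CZ)+r(Z)=11$. ■

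For completeness, we turn the equivalence relations themselves into a distribution.

**Theorem 7 (completeness).** For every general basis $L$ and every $Z\subseteq U$, there is a distribution $P_Z$ on at most $2^c$ tuples with the following properties:

1. $P_Z$ satisfies $L$.
2. If $Z$ does not exchange-separate $X$ from $Y$, then $I(X,Z,Y)$ fails both in $P_Z$ and in its support.
3. If $\emptyset\not\approx_\alpha C$, then $Z\Rightarrow\alpha$ fails in $P_Z$.

Consequently, $I(X,Z,Y)$ follows from $L$ if and only if $Z$ exchange-separates $X$ from $Y$.

*Proof.* Toss an independent fair coin at each chance node, and let $J$ be the set of nodes showing heads. Give each variable $\alpha$ the value $[J]_\alpha$, the class of $J$ under $\approx_\alpha$. This defines $P_Z$.

The functional dependencies of $L$ hold by (E3). By (E2), for every $T\in\Pi(\alpha)$, the value of $\alpha$ is a function of the values of $T$ and of the coin at $\alpha$, if there is one. Each $\Pi(\alpha)$ is nonempty, so induction along the ordering shows that the values of $U(\alpha)$ depend only on coins preceding $\alpha$. They are therefore independent of the coin at $\alpha$. Thus the conditional distribution of $\alpha$ given $U(\alpha)$ depends only on the values of $T$, which proves property 1.

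Let $x$ be the value of $X$ at the outcome $\emptyset$, and let $y$ be the value of $Y$ at the outcome $C$. By (E1), both outcomes give $Z$ the same value $z$. So $(x,z)$ and $(y,z)$ have positive probability. An outcome $J$ produces $(x,y,z)$ exactly when it satisfies (3). If there is no witness, then $P_Z(x,y,z)=0$, which proves property 2. The same two outcomes prove property 3, and the final assertion follows with Theorem 5. ■

**Corollary 8 (strong completeness).** For every general basis $L$, some finite distribution satisfies exactly those independencies and functional dependencies that follow from $L$.

*Proof.* Use the product construction of [10]: sample all the $P_Z$ independently, and give each variable the tuple of its values. By (1) and the definition of functional dependency, a statement holds in the product iff it holds in every factor. Now apply Theorems 5 and 7. ■

Probabilistic and relational implication differ for unrestricted premises [20]. For general bases they coincide.

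**Corollary 9 (relational completeness).** $I(X,Z,Y)$ holds in every relation satisfying $L$ iff $Z$ exchange-separates $X$ from $Y$.

*Proof.* If there is no witness, the support of $P_Z$ is a counterexample. Conversely, let a relation $Q$ satisfy $L$. Generate a tuple in order, choosing each $\alpha$ uniformly among the values that extend the current prefix to a prefix of a tuple in $Q$. For $T\in\Pi(\alpha)$, the relational statement $I(\alpha,T,U(\alpha)-T)$ says that this set of values depends only on the values of $T$. The resulting distribution therefore satisfies $L$ and has support $Q$. If there is a witness, it satisfies $I(X,Z,Y)$ by Theorem 5, and so does $Q$. ■

The counterexamples of [11] use binary variables, but here larger domains are necessary. Give two roots $\alpha,\beta$ two common children $\gamma,\delta$, and assert $\gamma\Rightarrow\alpha$ and $\gamma\Rightarrow\beta$. If $\gamma$ is binary, one root must be constant, so $I(\alpha,\delta,\beta)$ holds. It fails when the roots are fair bits, $\gamma$ is their pair, and $\delta$ is their sum modulo 2.

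## 5. AN ALGORITHM FOR IDENTIFYING INDEPENDENCE

The relations $\approx_\alpha$ can be computed by congruence closure, using the device of relabeling the smaller class [7]. We keep a table with a row for each $J\subseteq C$ and a column for each variable.

Each parent set $T\in\Pi(\alpha)$ and each dependency $S\Rightarrow\alpha$ is called a *rule for* $\alpha$. The *key* of row $J$ under the first kind of rule consists of its labels in $T$ and the truth value of $\alpha\in J$. Under the second kind it consists of its labels in $S$. To *merge* two rows in a column where their labels differ, replace the less frequent label by the other throughout that column, and append every altered row to a queue.

**Algorithm 1**

*Input:* A general basis $L$ and disjoint sets $X,Y,Z$.

*Data structure:* The table, the queue, and an initially empty dictionary for each rule.

*Output:* Whether $I(X,Z,Y)$ follows from $L$.

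(i) Fill the table with distinct labels, and put every row in the queue.

(ii) Merge rows $\emptyset$ and $C$ in each column of $Z$.

(iii) While the queue is nonempty, remove a row $J$ and treat every rule in turn. If the rule is for $\alpha$ and its dictionary holds a row $K$ under the current key of $J$, merge $J$ and $K$ in column $\alpha$. Otherwise store $J$ under that key.

(iv) Answer yes iff some row agrees with row $\emptyset$ on $XZ$ and with row $C$ on $YZ$.

**Theorem 10.** Algorithm 1 is correct and runs in time $2^c|L|^{O(1)}$.

*Proof.* A replaced label disappears from its column forever. So if $K$ is stored under the current key of $J$, then $K$ still has that key. Every merge is therefore forced by (E1)–(E3).

At termination, each row has been processed since its last alteration. Two rows with the same final key under a rule for $\alpha$ thus agree in column $\alpha$ with the row stored under that key. Equality of labels therefore obeys (E1)–(E3), and so equals $\approx$. Step (iv) tests (3), and Theorem 7 gives correctness.

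Whenever an entry changes, its class at least doubles, so it changes at most $c$ times. There are at most $(1+nc)2^c$ insertions into the queue, each at polynomial cost. ■

For the lower bounds we make the relations $\approx_\alpha$ carry out a computation. Write $E\vee E'$ for the least equivalence relation containing $E$ and $E'$.

**Definition.** A *circuit* is a general basis with roots $R=\{\xi_1,\dots,\xi_m,\rho,\varphi\}$, each having the empty parent set. Every other node $\alpha$ has parent set $R$ and the dependency $R\Rightarrow\alpha$, and is of one of three kinds:

1. An *evidence node* $\zeta_V$, for a nonempty $V\subseteq R$, has the dependency $V\Rightarrow\zeta_V$. The evidence nodes form $Z$.
2. An *intersection gate* has a dependency $S\Rightarrow\alpha$, where $S$ is a set of earlier nodes.
3. A *join gate* has dependencies $\beta\Rightarrow\alpha$ and $\beta'\Rightarrow\alpha$, for two distinct earlier nodes.

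In a circuit $C=R$, and the relation of a root is agreement on that root. The gates compute $\approx_S$ and ${\approx_\beta}\vee{\approx_{\beta'}}$, respectively. The relation of $\zeta_V$ is agreement on $V$, with the classes of $\emptyset$ and $R$ merged.

Two useful relations are therefore available from intersection gates. The first is $[V]={\approx_{R-V}}$, which allows arbitrary changes inside $V$. The second is $\langle V\rangle={\approx_{\zeta_V}}\cap[V]$, whose nontrivial classes are the pairs $\{J,J\cup V\}$ with $J\cap V=\emptyset$.

For $J\subseteq R$, define $x(J)\in\{0,1\}^m$ by setting $x_i(J)=1$ iff $J$ contains exactly one of $\xi_i,\rho$. For $A\subseteq\{0,1\}^m$, let $\widehat A$ be the equivalence relation whose nontrivial classes are the pairs $\{J,J\triangle\{\varphi\}\}$ with $x(J)\in A$. A node *represents* $A$ if its relation is $\widehat A$. Let $\exists_iA$ be the set of strings that agree with some member of $A$ outside position $i$.

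**Lemma 11.**

(a) Each set $\{x:x_i=b\}$ can be represented by adding a constant number of nodes.

(b) If $A$ and $B$ are represented, a constant number of further gates represent $A\cap B$, $A\cup B$, and $\exists_iA$.

(c) If $\omega$ is the join gate of $\varphi$ and a node representing $A$, then $I(\omega,Z,\varphi)$ follows iff $A\ne\emptyset$.

*Proof.* (a) Write $\xi=\xi_i$. The relations used below fix every root other than $\xi,\rho,\varphi$, so we display the membership bits of these three, in that order.

The only nontrivial class of $\langle\xi\rho\rangle\vee\langle\xi\rho\varphi\rangle$ is $\{000,001,110,111\}$. Intersecting with $[\varphi]$ leaves $\{000,001\}$ and $\{110,111\}$. This represents $\{x_i=0\}$.

Likewise, $(\langle\rho\varphi\rangle\vee\langle\xi\rho\varphi\rangle)\cap[\xi]$ has the nontrivial classes $\{000,100\}$ and $\{011,111\}$. Joining with $\langle\xi\varphi\rangle$ enlarges them to $\{000,100,101\}$ and $\{010,011,111\}$. Intersecting with $[\varphi]$ leaves $\{100,101\}$ and $\{010,011\}$. This represents $\{x_i=1\}$.

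(b) We have
$$\widehat{A\cap B}=\widehat A\cap\widehat B,\qquad \widehat{A\cup B}=\widehat A\vee\widehat B,\qquad \widehat{\exists_iA}=(\widehat A\vee[\xi_i])\cap[\varphi].$$
The first two identities are immediate. For the third, fix all roots except $\xi_i$ and $\varphi$. The four remaining points form one class of $\widehat A\vee[\xi_i]$ if either of their two strings is in $A$. Otherwise they form two classes, distinguished by $\varphi$.

(c) If $A\ne\emptyset$, then $\widehat A$ connects the two classes of $\approx_\varphi$. So $\approx_\omega$ has one class, and $C$ is a witness. If $A=\emptyset$, then ${\approx_\omega}={\approx_\varphi}$, and a witness would have to both omit and contain $\varphi$. Apply Theorem 7. ■

**Theorem 12.** Deciding whether an independence follows from a general basis is EXPTIME-complete. This holds even for one recursive basis with functional dependencies of which all but one are forward. Under the strong exponential time hypothesis [12], no algorithm solves the problem in time $(2-\varepsilon)^c|L|^{O(1)}$ for a fixed $\varepsilon>0$.

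*Proof.* Membership is Theorem 10. For hardness, every language in EXPTIME is accepted by an alternating one-tape machine in polynomial space [3]. Given an input, encode configurations in $\{0,1\}^m$ with one block of bits per tape cell. The block records the symbol and, if the head is there, the state. The block under the head determines the available moves, and each move overwrites certain bits with constants.

Define a monotone map $\Phi$ on sets of strings. A string belongs to $\Phi(A)$ if one of its blocks shows an accepting state, an existential state with some move leading into $A$, or a universal state with every move leading into $A$. The preimage of $A$ under overwriting bit $i$ with $b$ is $\exists_i(A\cap\{x_i=b\})$. By Lemma 11, polynomially many nodes therefore turn a representation of $A$ into one of $\Phi(A)$.

Let $A^*$ be the least fixed point of $\Phi$. Successors of valid configurations are valid, so the machine accepts iff its initial configuration $x^0$ lies in $A^*$.

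Place a node $\tau$ just after the roots, with parent set $R$ and the dependency $R\Rightarrow\tau$. Build the gates for $\Phi$ with $\tau$ as their input, let $\sigma$ be their output, and add the single backward dependency $\sigma\Rightarrow\tau$.

Setting ${\approx_\tau}=\widehat{A^*}$ and evaluating the gates gives a family obeying (E1)–(E3). Hence ${\approx_\tau}\subseteq\widehat{A^*}$ in the least family. Conversely, if ${\approx_\tau}\supseteq\widehat A$, then monotonicity of the gates and (E3) give ${\approx_\tau}\supseteq\widehat{\Phi(A)}$. Iterating from $A=\emptyset$ shows that $\tau$ represents $A^*$. Applying Lemma 11(c) to $A^*\cap\{x^0\}$ completes the reduction.

Finally, Lemma 11 represents the satisfying assignments of a CNF formula in $m$ variables by a circuit of polynomial size with $c=m+2$. The stated running time would decide satisfiability in $(2-\varepsilon)^m$ times a polynomial, contrary to the hypothesis. ■

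Since P differs from EXPTIME, it follows unconditionally that no sound and complete criterion for these premises can be tested in polynomial time. For this fact and the standard results on polynomial space used next, see [18].

**Theorem 13.** For general bases whose functional dependencies are all forward, the problem is in PSPACE. It is PSPACE-hard already for the union of two recursive bases in the same ordering.

*Proof.* With only forward dependencies, $\approx_\alpha$ is connectivity in a graph on $2^c$ vertices whose edges are determined by (E1) and the relations of earlier nodes. Savitch's procedure tests connectivity in polynomial space, plus the space for one edge test. The recursion through earlier nodes has depth at most $n$. Trying each witness in turn therefore takes polynomial space.

For hardness, take a closed quantified Boolean formula in prenex conjunctive form. Universal quantification is expressed by
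$$\forall_iA=\exists_i(A\cap\{x_i=0\})\cap\exists_i(A\cap\{x_i=1\}).$$
Lemma 11 thus gives a circuit of polynomial size, ending in a gate $\omega$ as in part (c), with $A\ne\emptyset$ iff the formula is true. Write $\sim_\alpha$ for the relations of this circuit.

Now form a basis on the same nodes with no functional dependencies, so that $C=U$. A root has parent set $\emptyset$, and $\zeta_V$ has parent set $V$. An intersection gate has the two parent sets $S$ and $R$. A join gate has $\{\beta\}$ and $\{\beta'\}$. This is a union of two recursive bases. We show by induction that its relations satisfy, for every node $\alpha$:

(a) whether $J\approx_\alpha K$ depends only on $J\cap R\alpha$ and $K\cap R\alpha$;

(b) $J_0\sim_\alpha K_0$ iff $J\approx_\alpha K$ for some $J,K$ with $J\cap R=J_0$ and $K\cap R=K_0$.

Both are clear for roots. They hold for $\zeta_V$, whose relation is now agreement on $V\cup\{\zeta_V\}$ with the classes of $\emptyset$ and $U$ merged. For a gate $\alpha$, both follow from the claim
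$$J\approx_\alpha K\quad\text{iff}\quad (J\cap R)\sim_\alpha(K\cap R)\ \text{ and }\ \alpha\notin J\triangle K. \tag{5}$$

To prove (5), note that $\sim_\alpha$ is generated by the relations $\sim_T$ of the two new parent sets, since $\sim_R$ is equality. By (b) for earlier nodes, the right side of (5) is an equivalence relation containing every pair supplied by (E2). This gives one direction.

For the other, no nonroot belongs to both parent sets. By (a) for earlier nodes and (E2), we have $J\approx_\alpha J\triangle\{\beta\}$ for every nonroot $\beta\neq\alpha$. So the class of $J$ depends only on $J\cap R\alpha$. Suppose now that $J_0\sim_T K_0$ for a parent set $T$. By (a) and (b), we can choose the membership of each nonroot of $T$ separately, and so extend $J_0,K_0$ to sets $J\approx_T K$. We may put $\alpha$ in both sets or in neither, and (E2) gives $J\approx_\alpha K$. Chaining such steps proves (5).

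If the formula is true, then $\sim_\omega$ has one class, and (5) and (a) show that $U-\omega$ is a witness for $I(\omega,Z,\varphi)$. If it is false, then $\emptyset\approx_\omega J$ forces $\varphi\notin J$, so there is no witness. ■

We finish with a case in which the table collapses to a test on trails. In a single dag, call a dependency $\gamma S\Rightarrow\beta$ an *inversion* if $S\beta\subseteq\pi(\gamma)$. For example, a summand can be recovered from the sum and the other summands.

**Theorem 14.** Let $L$ consist of a recursive basis, some dependencies $\pi(\alpha)\Rightarrow\alpha$, and some inversions. Let $Z^*$ be the closure of $Z$ under these dependencies. Then $I(X,Z,Y)$ follows from $L$ iff $Z^*$ *d*-separates $X-Z^*$ from $Y-Z^*$. This can be tested in linear time.

*Proof.* The sets $Z$ and $Z^*$ determine each other, so the query is equivalent to $I(X-Z^*,Z^*,Y-Z^*)$. We may therefore assume that $Z=Z^*$. Sufficiency is then the soundness of *d*-separation.

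For necessity, first construct the relations from (E1) and (E2) alone. Write $J\equiv_\alpha K$ if $J\approx_{\pi(\alpha)}K$ and $\alpha\notin J\triangle K$. For $\alpha\notin Z$, the relation $\approx_\alpha$ equals $\equiv_\alpha$. For $\alpha\in Z$, it is $\equiv_\alpha$ with the classes of $\emptyset$ and $C$ merged. A node outside $Z$ is either a chance node or has a parent outside $Z$. By induction, $\emptyset\approx_\alpha C$ holds exactly for $\alpha\in Z$.

These relations already obey (E3). For $\pi(\alpha)\Rightarrow\alpha$ this is (E2). For an inversion, suppose that $J\approx_{\gamma S}K$. If $J\equiv_\gamma K$, then $J\approx_\beta K$. Otherwise $\gamma\in Z$ and, after interchanging $J$ and $K$ if necessary, $J\equiv_\gamma\emptyset$ and $K\equiv_\gamma C$. Then $\emptyset\approx_S J\approx_S K\approx_S C$, so $S\subseteq Z$. As $Z$ is closed, $\beta\in Z$, and $J\approx_\beta\emptyset\approx_\beta C\approx_\beta K$.

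If the query follows, Theorem 7 supplies a witness $J$. Put
$$A=\{\alpha\notin Z:J\approx_\alpha\emptyset\},\qquad B=\{\alpha\notin Z:J\approx_\alpha C\}.$$
These sets are disjoint and contain $X$ and $Y$, respectively. By the description of $\approx$, each node of $ABZ$ lies, together with all its parents, in $AZ$ or in $BZ$. In particular, $ABZ$ contains all ancestors of $XYZ$, and so contains every trail from $X$ to $Y$ that is active for *d*-separation. Consecutive nodes outside $Z$ on such a trail are adjacent or have a common child in $Z$. The trail therefore cannot pass from $A$ to $B$, and no such trail exists.

Both the closure [1] and *d*-separation [11] can be computed in linear time. ■

Without inversions, this test is *D*-separation, because a directed path starting outside $Z^*$ can first enter $Z^*$ only at a node of $Z$. The completeness theorem of [11] is thus recovered from Theorem 7.

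Two earlier ideas lie behind exchange separation. The first is the chase of database theory [15], which starts from two tuples and draws all forced conclusions. For relations, decidability alone can be obtained from known termination conditions for the chase [8], and EXPTIME-completeness is known for the different class of full implicational dependencies [4]. Neither result concerns probabilistic independence. The second is the splicing of points in a product space. Garrabrant [9] used it to characterize the independencies that a *given* family of functions has under every product measure. Here the functions are unknown, and the essential point is that one witness serves all functions compatible with the premises.

The qualitative combination of networks was studied by del Sagrado and Moral [6]. For strictly positive distributions and a common ordering, it reduces to intersecting the parent sets of each variable. Nontrivial functional dependencies rule out positivity, and Theorems 7 and 13 describe what holds without it.
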